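# Tail Conditions for the Convergence of Expected Improvement with Maximum-Likelihood Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) can be computed from a Gaussian process (GP) model whose standardized prediction errors have been recalibrated. For generalized normal errors, Pion and Vazquez proved that the evaluation points are dense if the GP hyperparameters are fixed and the objective lies in the reproducing kernel Hilbert space (RKHS). This article determines what is required of the error distribution when both assumptions are removed. The model is a Matérn GP of smoothness $\nu$ in dimension $d$. Its mean, variance and lengthscales are re-estimated by maximum likelihood at every iteration, with the lengthscales in a compact set. For errors with tail index $\alpha>1$, EI produces a dense sequence for **every bounded objective** if and only if $\alpha<1+2\nu/d$. In that case we obtain the sharp polynomial exponents of the fill distance and of the simple regret. For generalized normal errors of shape $\beta$, the corresponding threshold is a scale parameter of order $\sqrt n/(\log n)^{1/\beta}$. With fixed hyperparameters and an RKHS objective, the worst-case fill distance has exact order $(\log n)^{-1/(\beta\nu)}$.

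## 1 Introduction

We are concerned with finding the minimum of a costly function $f$ on a compact set $\mathbb X\subset\mathbb R^d$ from exact evaluations. Bayesian optimization builds a predictive distribution for each unknown value $f(x)$ and evaluates $f$ where a sampling criterion is largest. EI (Mockus et al., 1978; Jones et al., 1998) depends only on the lower tail of this distribution.

The tcGP method of Pion and Vazquez (2026) adjusts that tail. It keeps the GP mean and standard deviation, and gives the standardized error a generalized normal law with data-dependent shape $\beta_n$ and scale $\lambda_n$. Their convergence result gives density of the evaluation points when $(\beta_n,\lambda_n)$ stays in a compact set, the kernel is fixed, $f$ belongs to its RKHS, and EI is maximized exactly. Their algorithm refits the GP by maximum likelihood (ML) at each iteration, and they leave the analysis of this case open.

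Refitting changes the problem. For an RKHS objective, the ML variance is of order $1/n$. Improvement in an unexplored region can then require an error of order $\sqrt n$ standard deviations. Exploration is therefore decided far out in the tail of the error law.

This article makes three contributions.

1. We bound the maximum of EI under ML refitting, for every bounded objective and essentially arbitrary symmetric error laws (Proposition 4.1). EI need only be maximized up to a constant factor.
2. We deduce density and rates. Within the generalized normal family, $\lambda_n$ must be allowed to grow (Proposition 4.2). Alternatively, the tcGP parameters can stay in their compact set if an arbitrarily small polynomial-tailed component is added (Proposition 4.4).
3. We show that the thresholds and exponents are sharp (Proposition 4.5). In particular, the result of Pion and Vazquez becomes false if ML refitting is introduced with no other change.

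Earlier results are discussed in Section 2, and the algorithm is defined in Section 3. Section 4 states the results and Section 5 their limitations. The appendices contain the proofs.

## 2 Related Work

**EI with a fixed prior.** Vazquez and Bect (2010) proved density for RKHS objectives under the no-empty-ball (NEB) property, and Pion and Vazquez (2026) carried their argument over to tcGP. Yarotsky (2013) gave examples of inconsistency for the Gaussian kernel. For Matérn kernels, Bull (2011) obtained simple-regret rates and identified the minimax order $n^{-\nu/d}$. Vazquez and Petit (2026) showed that fixed-prior EI attains this order. Liu (2027) counts the visits of EI near an optimizer.

**Estimated hyperparameters.** Bull (2011) showed that Gaussian EI with the ML variance can fail on a function with a plateau. He restored convergence on the RKHS by multiplying the variance estimate by $n$. Our counterexamples use his plateau idea, and the case $\lambda_n\asymp\sqrt n$ below is his rescaling. Hierarchical models give Student predictive laws (Benassi et al., 2011; Chen et al., 2019), but their degrees of freedom increase with $n$. The RKHS guarantee of Chen et al. uses a hyperprior that prevents the variance from collapsing. Wang (2026) studies GP-UCB with sequential ML for noisy observations of a GP sample path. He exploits the smooth dependence of predictions on the covariance parameters, as does our Lemma B.3. Here the objective is an arbitrary bounded function, and no random exploration steps are added.

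**Kernel interpolation.** Karvonen et al. (2020) analyze the ML scale for deterministic functions. Three ideas in our proofs come from approximation theory: determinant bounds for successive kriging variances (Santin et al., 2023; Vazquez and Petit, 2026), the gain of $n^{-1/2}$ from orthogonal updates (Wenzel et al., 2021), and the use of separation to treat functions outside the RKHS (Narcowich et al., 2006).

## 3 Background and Problem Setup

### 3.1 Problem Setting and Notation

Let $\mathbb X=[0,1]^d$ and let $f:\mathbb X\to\mathbb R$ be bounded. Write $Z_i=f(X_i)$ and

$$
m_n=\min_{i\le n}Z_i,\qquad h_n=\max_{x\in\mathbb X}\min_{i\le n}|x-X_i|.
$$

The sequence $(X_n)$ is dense exactly when the fill distance $h_n$ tends to zero. In that case $m_n\to\min f$ if $f$ is continuous. The initial points $X_1,\dots,X_{n_0}$ are distinct. We assume that the range $\Delta_0$ of their values is positive, since otherwise the ML variance is zero.

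Fix $\nu>0$ and a compact set $\Theta\subset(0,\infty)^d$. Let $k_\theta$ be the Matérn correlation with smoothness $\nu$ and lengthscales $\theta$. Its RKHS on $\mathbb R^d$ is $\mathcal H=H^{\nu+d/2}(\mathbb R^d)$, and the norms $\|\cdot\|_\theta$, $\theta\in\Theta$, are uniformly equivalent. We write $\|\cdot\|=\|\cdot\|_{\theta_0}$ for a fixed $\theta_0\in\Theta$. The notation $f\in\mathcal H$ means that $f$ has an extension in $\mathcal H$.

At iteration $n$, choose $\theta_n\in\Theta$ by ML or by any other rule. Let $K_n$ be the resulting correlation matrix and $Z$ the vector of observations. The ML constant mean $a_n$ and variance $\hat\sigma_n^2$ are given by

$$
R_n^2=\min_{a\in\mathbb R}(Z-a\mathbf 1)^\top K_n^{-1}(Z-a\mathbf 1),\qquad \hat\sigma_n^2=R_n^2/n,
$$

where $a_n$ is the minimizer. The predictive mean is $f_n=a_n+g_n$, where $g_n$ is the minimum-norm interpolant of $Z-a_n\mathbf 1$, so that $\|g_n\|_{\theta_n}=R_n$. The predictive standard deviation is $\hat\sigma_ns_n(x)$, where $s_n$ is the kriging standard deviation for $k_{\theta_n}$. All statements and proofs also apply to the zero-mean model, with $a=0$ throughout.

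### 3.2 Models for Prediction Errors

The predictive law at $x$ is that of $f_n(x)+\hat\sigma_ns_n(x)T_n$. The standardized error $T_n$ is symmetric and integrable, with unbounded support. Its law may depend on the data, and expectations are over $T_n$ only. The EI criterion and its maximum are

$$
\rho_n(x)=\mathsf E\bigl(m_n-f_n(x)+\hat\sigma_ns_n(x)T_n\bigr)_+,\qquad \rho_n^*=\max_{\mathbb X}\rho_n .
$$

For a fixed $\omega\in(0,1]$, the algorithm selects any point such that

$$
\rho_n(X_{n+1})\ge\omega\rho_n^*. \tag{1}
$$

EI vanishes exactly at the observed points, so no point is repeated.

We consider two families of error laws.

**Generalized normal errors.** As in tcGP, $T_n\sim\mathcal{GN}(\beta_n,0,\lambda_n)$ has density proportional to $\exp(-|t/\lambda_n|^{\beta_n})$. We assume $\beta_n\in[\beta_0,\beta_1]$, with $0<\beta_0\le\beta_1$.

**Errors with tail index $\alpha>1$.** There are constants $c_1,c_2>0$ such that

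$$
c_1w^{-\alpha}\le\mathsf P(T_n>w)\le c_2w^{-\alpha}\qquad(w\ge1,\ n\ge n_0). \tag{2}
$$

For this family, put

$$
r=\frac\nu d-\frac{\alpha-1}{2}.
$$

The positive constants $c,C$ may change between occurrences. They can depend on $d,\nu,\Theta,\omega$, the initial points and the constants in the assumptions, but never on the iteration.

## 4 Convergence of EI with Re-estimated GP Hyperparameters

### 4.1 Decay of the Sampling Criterion

The first result requires no regularity of $f$ and no further condition on the error laws.

**Proposition 4.1.** *Let $f$ be bounded and $\eta>0$. There is $N_0$ such that, for each $N\ge N_0$, some $n\in\{n_0,\dots,N-1\}$ satisfies*

$$
\rho_n^*\le N^{-\nu/d+\eta}\,\hat\sigma_n\,(1+\mathsf E|T_n|). \tag{3}
$$

*For this $n$,*

$$
\mathsf E\bigl(h_N^\nu T_n-C\sqrt n\bigr)_+\le CN^{-\nu/d+\eta}(1+\mathsf E|T_n|). \tag{4}
$$

*The integer $N_0$ is independent of the error laws. It depends on $f$ only through an upper bound on $\sup|f|/\Delta_0$.*

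*Proof.* See Appendix C.1.

The argument runs as follows. As long as (3) fails, the evaluation points stay polynomially separated, so $R_n$ grows at most polynomially. Hence $R_n$ is stable over a long interval of iterations. On that interval the data are those of a single RKHS function, whose norm the ML variance tracks. This forces EI to become small.

### 4.2 EI with tcGP

**Proposition 4.2.** *Let $f$ be bounded and let the errors be generalized normal.*

1. *If $\lambda_n(\log n)^{1/\beta_1}/\sqrt n\to\infty$, then $(X_n)$ is dense.*
2. *If $\lambda_n\ge c\sqrt n$, then $h_n=O\bigl((\log n)^{-1/(\beta_1\nu)}\bigr)$.*

*Proof.* See Appendix C.2.

If $f\in\mathcal H$, then $R_n\asymp1$. A fixed GP variance with a tcGP scale in a compact subset of $(0,\infty)$ therefore corresponds to $\lambda_n\asymp\sqrt n$ in our normalization. Part 2 thus gives a rate in the setting of Pion and Vazquez, for Matérn kernels.

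The qualitative conclusion also has a version for general kernels.

**Proposition 4.3.** *Let $\mathbb X$ be any compact subset of $\mathbb R^d$. Let $k$ be a fixed continuous, strictly positive definite kernel with the NEB property: its kriging standard deviation $s_n(x)$ tends to zero only if $x$ is in the closure of the design. For an arbitrary $f:\mathbb X\to\mathbb R$, let $f_n$ be the zero-mean interpolant. Apply (1) with predictive laws $\mathcal{GN}(\beta_n,f_n(x),\lambda_ns_n(x))$, where $\beta_n\in[\beta_0,\beta_1]$ eventually. If*

$$
\liminf_{n\to\infty}\|f_n\|_k/\lambda_n<\infty,
$$

*then $(X_n)$ is dense.*

*Proof.* See Appendix C.3.

This contains the convergence result of Pion and Vazquez, whose hypotheses give $\|f_n\|_k\le\|f\|_k$ and, eventually, $\lambda_n\ge\lambda_0>0$.

### 4.3 EI with Polynomial Tails

A growing $\lambda_n$ widens the entire predictive distribution, which may conflict with calibration. The next result keeps the ML scale and constrains only the tail.

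**Proposition 4.4.** *Assume (2) with $1<\alpha<1+2\nu/d$, so that $r>0$. Let $\eta>0$.*

1. *For every bounded $f$, the sequence $(X_n)$ is dense, and*
$$
h_n\le Cn^{-r/(\alpha\nu)+\eta}.
$$
2. *Suppose also that $f$ has a global minimizer $x^*$ with $f(x)-f(x^*)\le L|x-x^*|^\gamma$ on $\mathbb X$, where $0<\gamma\le\nu$. Then*
$$
m_n-\min f\le Cn^{-r_\gamma+\eta},\qquad r_\gamma=\frac{\gamma r}{\alpha\nu-(\alpha-1)\gamma}.
$$
3. *If $f\in\mathcal H$, then $m_n-\min f\le Cn^{-r+\eta}$.*

*The constants depend on $f$ only through upper bounds on $1/\Delta_0$ and $\sup|f|$, together with $L$ in part 2 and $\|f\|$ in part 3.*

*Proof.* See Appendix C.4.

As $\alpha\downarrow1$, the exponents in parts 1 and 3 tend to $1/d$ and $\nu/d$, which are the best possible for any algorithm.

*Remark.* Let $(\beta_n,\lambda_n)$ be selected in a compact subset of $(0,\infty)^2$, as in tcGP, and fix any $\varepsilon\in(0,1)$. Then (2) holds for the mixture

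$$
(1-\varepsilon)\,\mathcal{GN}(\beta_n,0,\lambda_n)+\varepsilon\,t_\alpha,
$$

where $t_\alpha$ is Student's law with $\alpha$ degrees of freedom. For given data and parameters, each predictive CDF changes by at most $\varepsilon$. So does the occurrence discrepancy of Pion and Vazquez. For their choice $\nu=5/2$, the condition on the tail is $1<\alpha<1+5/d$.

### 4.4 Sharpness

**Proposition 4.5.** *Fix any initial design with $n_0\ge2$. Consider any deterministic algorithm of the form described in Section 3. In each part, assume that its error laws satisfy the stated condition, with constants that may depend on the initial observations.*

1. *Suppose that (2) holds with $\alpha\ge1+2\nu/d$, or that the errors are generalized normal with $\lambda_n\le C\sqrt n/(\log n)^{1/\beta_0}$. Then there is $f\in C_c^\infty(\mathbb R^d)$ for which $(X_n)$ is not dense and $m_n-\min f=1$ for all $n\ge n_0$.*
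2. *Suppose that the errors are generalized normal with $\lambda_n\le C\sqrt n$. Then $h_n\ge c(\log n)^{-1/(\beta_0\nu)}$ for some $f\in C_c^\infty(\mathbb R^d)$.*
3. *Suppose that (2) holds with $\alpha<1+2\nu/d$. Then $h_n\ge cn^{-r/(\alpha\nu)}$ for some $f\in C_c^\infty(\mathbb R^d)$. For each $N\ge n_0$, there are also objectives as in parts 2 and 3 of Proposition 4.4 with*
$$
m_N-\min f\ge N^{-r_\gamma}\qquad\text{and}\qquad m_N-\min f\ge N^{-r},
$$
*respectively. They satisfy $\Delta_0=1$ and $\sup|f|\le1$, and $L$ or $\|f\|$ is bounded independently of $N$.*

*Proof.* See Appendix C.5.

Under (2), convergence for all smooth objectives, convergence for all continuous objectives, and density for all bounded objectives are therefore each equivalent to $\alpha<1+2\nu/d$. For a fixed generalized normal shape, the threshold and the rate in Proposition 4.2 are both sharp. Part 1 includes tcGP with ML refitting and bounded $\lambda_n$, whichever calibration criterion is used.

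## 5 Discussion and Limitations

Under ML refitting, a sufficiently heavy error tail removes the need for any regularity assumption on the objective. A generalized normal tail with bounded parameters is too light for this purpose, but an arbitrarily small Student component is enough.

The results concern exact evaluations, fixed smoothness and lengthscales in a compact set. The polynomial upper bounds match the lower bounds only up to a factor $n^\eta$. The constants deteriorate as the mixture weight $\varepsilon$ decreases, and no claim is made about performance at small budgets. The thresholded calibration metric of tcGP involves a ratio of CDFs and can change by more than $\varepsilon$, so the mixture should be included when $(\beta_n,\lambda_n)$ is fitted. Finally, the counterexamples have plateaus. They do not rule out convergence of unmodified tcGP on narrower classes of objectives.

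## References

Benassi, R., Bect, J., and Vazquez, E. Robust Gaussian process-based global optimization using a fully Bayesian expected improvement criterion. *LION 5*, 2011.

Bull, A. D. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.*, 12:2879–2904, 2011.

Chen, Z., Mak, S., and Wu, C. F. J. A hierarchical expected improvement method for Bayesian optimization. arXiv:1911.07285, 2019.

Dupont, T. and Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

Jones, D. R., Schonlau, M., and Welch, W. J. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 13:455–492, 1998.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J., and Särkkä, S. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.*, 8:926–958, 2020.

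Liu, Y. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.

Mockus, J., Tiesis, V., and Žilinskas, A. The application of Bayesian methods for seeking the extremum. *Towards Global Optimisation*, 2:117–129, 1978.

Narcowich, F. J., Ward, J. D., and Wendland, H. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24:175–186, 2006.

Pion, A. and Vazquez, E. Goal-oriented lower-tail calibration of Gaussian processes for Bayesian optimization. *ICML*, 2026. arXiv:2605.20145.

Santin, G., Wenzel, T., and Haasdonk, B. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811, 2023.

Vazquez, E. and Bect, J. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 140:3088–3095, 2010.

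Vazquez, E. and Petit, S. Preprint on simple-regret rates of fixed-prior expected improvement, 2026. Results cited as reported by Liu (2027).

Wang, H. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

Wenzel, T., Santin, G., and Haasdonk, B. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411, 2021.

Yarotsky, D. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56:1773–1790, 2013.

# Appendices

Appendix A records elementary bounds for the error laws. Appendix B establishes the kernel estimates, and Appendix C proves the propositions.

## A Error Distributions

For a symmetric integrable $T$, the map $(z,s)\mapsto\mathsf E(z+sT)_+$ is nondecreasing in $z$. It is convex and even in $s$, hence nondecreasing in $s\ge0$. Moreover,

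$$
z_+\le\mathsf E(z+sT)_+\le z_++s\,\mathsf E|T|. \tag{5}
$$

Let $U_\beta\sim\mathcal{GN}(\beta,0,1)$. Uniformly in $\beta\in[\beta_0,\beta_1]$ and $w\ge0$, we have $\mathsf E|U_\beta|\le C$ and

$$
c\,e^{-(w+2)^\beta}\le\mathsf E(U_\beta-w)_+\le C\,e^{-w^\beta/2}. \tag{6}
$$

For the lower bound, integrate over $[w+1,w+2]$. For the upper bound, use $e^{-t^\beta}\le e^{-w^\beta/2}e^{-t^\beta/2}$ for $t\ge w$.

Under (2), integrating the tail gives $\mathsf E|T_n|\le C$ and $\mathsf E(T_n-w)_+\asymp(1+w)^{1-\alpha}$ for $w\ge0$. Thus

$$
\mathsf E(sT_n-z)_+\asymp s^\alpha(s+z)^{1-\alpha}\qquad(s>0,\ z\ge0). \tag{7}
$$

## B Kernel Estimates

### B.1 Basic Inequalities

For a finite set $Y$, the kriging standard deviation of $k_{\theta_0}$ is

$$
s(x\mid Y)=\sup\{|v(x)|:\ \|v\|\le1,\ v|_Y=0\}.
$$

Put $Y_n=\{X_1,\dots,X_n\}$. Equivalence of norms gives $s_n(x)\asymp s(x\mid Y_n)$.

Fix a smooth function $0\le\varphi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$. By scaling, $\|\varphi((\cdot-x)/t)\|\le Ct^{-\nu}$ for $0<t\le\sqrt d$. Consequently,

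$$
s_n(x)\ge c\operatorname{dist}(x,Y_n)^\nu. \tag{8}
$$

Since $|g_n|\le R_n$ everywhere and $f_n$ interpolates the data,

$$
R_n\ge\Delta_0/2,\qquad |a_n-Z_1|\le R_n,\qquad |f_n-m_n|\le2R_n. \tag{9}
$$

Let $P_n^\theta$ be the orthogonal projection, for the $\theta$-inner product, onto the span of the $k_\theta(X_i,\cdot)$, $i\le n$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathbb X$. If $f\in\mathcal H$, then $R_n+|a_n|\le C\|f\|$. On $\mathbb X$, the error $f-f_n$ equals $(I-P_n^{\theta_n})(f-a_n\chi)$. This function vanishes on $Y_n$ and has norm at most $C\|f\|$. Hence

$$
|f-f_n|\le C\|f\|\,s_n\quad\text{on }\mathbb X. \tag{10}
$$

### B.2 Local Approximation and Counting

For a cube $Q$, let $|v|_Q$ be the Sobolev–Slobodeckij seminorm of order $\nu+d/2$ on $Q$. For cubes with disjoint interiors, $\sum_Q|v|_Q^2\le C\|v\|^2$. Given an integer $J\ge3$, say that $Y$ *fills* $Q$ if it meets each of the $J^d$ congruent closed subcubes of $Q$.

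**Lemma B.1.** *One can fix $J=J(d,\nu)$ such that, whenever $Y$ fills a cube $Q\subset\mathbb X$ of side $t$,*

$$
\sup_Q|v-a|\le C\max_{Y\cap Q}|v-a|+Ct^\nu|v|_Q\qquad(v\in\mathcal H,\ a\in\mathbb R).
$$

*Proof.* The Bramble–Hilbert lemma, valid also for fractional orders (Dupont and Scott, 1980), combined with Sobolev embedding and scaling, gives a polynomial $p$ of degree less than $\nu+d/2$ with $\sup_Q|v-p|\le Ct^\nu|v|_Q$. Polynomials of that degree satisfy $\sup_Q|\nabla p|\le Ct^{-1}\sup_Q|p-a|$. Every point of $Q$ is within $\sqrt d\,t/J$ of $Y\cap Q$. For large $J$, it follows that $\sup_Q|p-a|\le2\max_{Y\cap Q}|p-a|$. The triangle inequality concludes the proof. ∎

If $Y_n$ does not fill a cube of side $t$, then by (8) the center $y$ of an empty subcube satisfies $s_n(y)\ge ct^\nu$.

The next estimate is known (Santin et al., 2023; Vazquez and Petit, 2026). We include a short proof.

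**Lemma B.2.** *For any sequence $(y_k)$ in $\mathbb X$ and any $u>0$, at most $Cu^{-d/\nu}$ indices satisfy $s(y_k\mid y_1,\dots,y_{k-1})\ge u$.*

*Proof.* Retain $M$ such points. Deleting the others can only increase their successive standard deviations, so their Gram determinant is at least $u^{2M}$.

Apply Lemma B.1 to regular grids. For each $j\ge0$, this gives a subspace of dimension at most $j$ within distance $C(j+1)^{-\nu/d}$ of every $k_{\theta_0}(x,\cdot)$, $x\in\mathbb X$. The Gram eigenvalues $e_1\ge\dots\ge e_M$ therefore satisfy $\sum_{i>j}e_i\le CM(j+1)^{-2\nu/d}$. Taking $j=\lfloor i/2\rfloor$ gives $e_i\le CMi^{-1-2\nu/d}$. Thus

$$
u^{2M}\le(CM)^M(M!)^{-1-2\nu/d}\le(C'M^{-2\nu/d})^M. \qquad∎
$$

### B.3 Prediction Errors with Changing Lengthscales

**Lemma B.3.** *Let $p>2$, $g\in\mathcal H$ and $n_1<l_1\le n_2<l_2\le\cdots$. For any sequence of distinct design points,*

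$$
\sum_k\ \sup_{\theta\in\Theta}\left|\frac{(g-P_{n_k}^\theta g)(X_{l_k})}{s(X_{l_k}\mid Y_{n_k})}\right|^p\le C_p\|g\|^p .
$$

*Proof.* Assume $\|g\|=1$, and enlarge $\Theta$ to a compact box in $(0,\infty)^d$ with nonempty interior. Denote the $k$th quotient by $e_k(\theta)$.

The function $v_k=(P_{l_k}^\theta-P_{n_k}^\theta)g$ vanishes on $Y_{n_k}$, and its value at $X_{l_k}$ is the numerator of $e_k(\theta)$. So $|e_k(\theta)|\le C\|v_k\|_\theta$. For fixed $\theta$, the $v_k$ are projections of $g$ onto mutually orthogonal subspaces. Hence

$$
\sum_k\|e_k\|_{L^2(\Theta)}^2\le C. \tag{11}
$$

We next bound the derivatives of $e_k$. The Fourier weight of $\|\cdot\|_\theta^2$ has the form

$$
w_\theta(\xi)=c\,\Bigl(\prod_i\theta_i\Bigr)^{-1}\Bigl(c'+\sum_i\theta_i^2\xi_i^2\Bigr)^{\nu+d/2}.
$$

Thus $\langle u,v\rangle_\theta=\langle A_\theta u,v\rangle$, where $A_\theta$ is the Fourier multiplier $w_\theta/w_{\theta_0}$. This operator satisfies $A_\theta\ge cI$, and each of its $\theta$-derivatives is bounded in operator norm on $\Theta$.

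Let $V$ be the subspace of functions vanishing on $Y_{n_k}$, and $\Pi$ the $\theta_0$-orthogonal projection onto $V$. Since $g-P_{n_k}^\theta g$ is the $\theta$-orthogonal projection of $g$ onto $V$,

$$
g-P_{n_k}^\theta g=(\Pi A_\theta|_V)^{-1}\Pi A_\theta g .
$$

The inverse has norm at most $1/c$. Every $\theta$-derivative of this expression therefore lies in $V$, with norm bounded independently of the design. By the definition of $s(\cdot\mid Y_{n_k})$, we obtain $\|e_k\|_{C^q(\Theta)}\le C_q$ for each integer $q$.

For $q>d/2$, the Gagliardo–Nirenberg inequality on $\Theta$ states that

$$
\|e_k\|_\infty\le C\|e_k\|_{L^2}^{1-d/(2q)}\|e_k\|_{H^q}^{d/(2q)}.
$$

Choose $q$ with $p(1-d/(2q))\ge2$. Then $\|e_k\|_\infty^p\le C\|e_k\|_{L^2}^2$, and (11) proves the lemma. ∎

## C Proofs

### C.1 Proof of Proposition 4.1

We may assume $\eta<1$. Put $b_n=1+\mathsf E|T_n|$ and suppose that

$$
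\rho_n^*>N^{-\nu/d+\eta}\,\hat\sigma_nb_n\qquad\text{for all }n_0\le n<N. \tag{12}
$$

We derive a contradiction for large $N$.

**Step 1: separation.** Let $\nu_0=\min(\nu,1)/2$. Sobolev embedding gives $|v(x)-v(y)|\le C\|v\|\,|x-y|^{\nu_0}$. Let $n_0\le n<N$, $i\le n$ and $t=|X_{n+1}-X_i|$. Then $s_n(X_{n+1})\le Ct^{\nu_0}$ and

$$
m_n-f_n(X_{n+1})\le f_n(X_i)-f_n(X_{n+1})\le CR_nt^{\nu_0}.
$$

By (5), $\rho_n(X_{n+1})\le CR_nb_nt^{\nu_0}$. Together with (1) and (12), this gives $t^{\nu_0}\ge cN^{-1/2-\nu/d}$.

Hence, for some $K=K(d,\nu)$ and large $N$, the points of $Y_N$ are at least $N^{-K}$ apart. The function $\sum_{i\le N}Z_i\varphi(N^K(\cdot-X_i))$ then interpolates the data, and its norm is at most $C\sup|f|\,N^{1+K\nu}$.

**Step 2: an interval with stable norm.** Define

$$
\bar R_n=\min\{\|g\|:\ a+g=f\text{ on }Y_n\text{ for some }a\in\mathbb R\}.
$$

This sequence is nondecreasing, and $\bar R_n\asymp R_n$. Step 1 and (9) give $\bar R_N/\bar R_{n_0}\le N^{2+K\nu}$ for large $N$.

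Place $\lceil(2+K\nu)\log_2N\rceil$ consecutive integer intervals of length at least $cN/\log N$ in $[N/2,N]$. On one of them, say $[n',n'']$, we have $\bar R_{n''}\le2\bar R_{n'}$. Put $B=\bar R_{n''}$, and let $(a,g)$ attain this minimum.

For $n\in[n',n'']$, we have $R_n\asymp B$ and $|a-a_n|\le|a-Z_1|+|Z_1-a_n|\le CB$. Moreover, for $n<l\le n''$,

$$
f(X_l)-f_n(X_l)=\bigl(g-P_n^{\theta_n}g\bigr)(X_l)+(a-a_n)\bigl(\chi-P_n^{\theta_n}\chi\bigr)(X_l). \tag{13}
$$

**Step 3: a block of accurate predictions.** Let $M=\lceil\log^2N\rceil$ and $t_k=n'+kM$. At least $cN/\log^3N$ blocks $[t_k,t_{k+1}]$ lie in $[n',n'']$. We claim that, in one of them, all pairs $t_k\le n<l\le t_{k+1}$ satisfy

$$
s_n(X_l)\le N^{-\nu/d+\eta/4},\qquad |f(X_l)-f_n(X_l)|\le BN^{-1/2+\eta/4}s_n(X_l). \tag{14}
$$

Fix $0\le i<j\le M$, and take $n=t_k+i$ and $l=t_k+j$ in each block. The earlier members of the sequence $(X_{t_k+j})_k$ belong to $Y_n$. By Lemma B.2, the first inequality in (14) fails in at most $CN^{1-\eta d/(4\nu)}$ blocks.

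Choose $p>2$ with $p(1/2-\eta/4)<1$. Apply Lemma B.3 to $g$ and to $\chi$. By (13), the second inequality in (14) fails in at most $CN^{p(1/2-\eta/4)}$ blocks.

There are $O(\log^4N)$ pairs $(i,j)$, so only $o(N/\log^3N)$ blocks are excluded in total. This proves the claim.

**Step 4: contraction.** Let $[l-M,l]$ be such a block, let $l-M\le n<l$, and put $u=BN^{-1/2-\nu/d+\eta/2}$. Inequalities (1), (5) and (14) give

$$
\omega\rho_n^*\le m_n-m_{n+1}+u+\hat\sigma_nb_nN^{-\nu/d+\eta/4}.
$$

Since $\hat\sigma_n\ge cB/\sqrt N$, (12) shows that the last two terms sum to at most $CN^{-\eta/2}\rho_n^*$. For large $N$, therefore,

$$
u\le\rho_n^*,\qquad m_n-m_{n+1}\ge\omega\rho_n^*/2>0. \tag{15}
$$

In particular, $f(X_l)=m_l$. Evaluating EI at $X_l$ and using (5) and (14), we find

$$
\rho_n^*\ge m_n-f_n(X_l)\ge m_n-m_l-u.
$$

Thus $2\rho_n^*\ge m_n-m_l$, and (15) yields $m_{n+1}-m_l\le(1-\omega/4)(m_n-m_l)$. Since $m_{l-M}-m_l\le2B$,

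$$
\frac\omega2\,\rho_{l-1}^*\le m_{l-1}-m_l\le2B(1-\omega/4)^{M-1}.
$$

But (12) gives $\rho_{l-1}^*\ge cBN^{-1/2-\nu/d}$. As $M\ge\log^2N$, these bounds are incompatible for large $N$. This proves (3). The size of $f$ entered only through $\sup|f|/\Delta_0$ in Step 2.

Finally, take $y$ at distance $h_N$ from $Y_N$. By (8) and (9),

$$
\rho_n(y)/\hat\sigma_n\ge\mathsf E\bigl(ch_N^\nu T_n-2\sqrt n\bigr)_+ .
$$

So (3) implies (4). ∎

### C.2 Proof of Proposition 4.2

In both parts, $\lambda_n\ge1$ for all $n$ from some $n_1$ on. Regard the first $n_1$ points as the initial design. Put $\ell_n=\lambda_n/\sqrt n$ and $s=h_N^\nu$. Apply (4) with $\eta=\nu/(2d)$ and divide by $\lambda_n$. For some $n\in[n_1,N)$,

$$
s\,\mathsf E\Bigl(U_{\beta_n}-\frac{C}{\ell_ns}\Bigr)_+\le CN^{-\nu/(2d)}.
$$

If $s>N^{-\nu/(4d)}$, then (6) gives $(2+C/(\ell_ns))^{\beta_1}\ge c\log N$ for large $N$. Consequently,

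$$
h_N^\nu\le N^{-\nu/(4d)}+\max_{n_1\le n<N}\frac{C}{\ell_n(\log N)^{1/\beta_1}}.
$$

Part 2 follows at once. In part 1, the $n$th term of the maximum is at most $C/(\ell_n(\log n)^{1/\beta_1})$, which is small for large $n$. Each of the finitely many remaining terms tends to zero as $N\to\infty$. Hence $h_N\to0$. ∎

### C.3 Proof of Proposition 4.3

Choose an infinite set $S$ of iterations along which $\|f_n\|_k\le C\lambda_n$, $\beta_n\in[\beta_0,\beta_1]$, and $X_{n+1}$ converges. Suppose that the design is not dense. The NEB property and monotonicity of $s_n$ give a point $y$ with $\inf_ns_n(y)>0$. Since $|m_n-f_n(y)|\le C\|f_n\|_k$, (6) implies $\rho_n^*\ge c\lambda_n$ on $S$.

For consecutive elements $j<n$ of $S$, put $\delta_n=\|k(X_{n+1},\cdot)-k(X_{j+1},\cdot)\|_k$. Continuity of $k$ gives $\delta_n\to0$. The point $X_{j+1}$ has been observed at iteration $n$, so

$$
s_n(X_{n+1})\le\delta_n,\qquad m_n-f_n(X_{n+1})\le\delta_n\|f_n\|_k .
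$$

By (5), $\rho_n(X_{n+1})\le C\delta_n\lambda_n$. This contradicts (1). ∎

### C.4 Proof of Proposition 4.4

Let $N$ be large and let $n<N$ be given by Proposition 4.1. Since $\mathsf E|T_n|\le C$,

$$
\rho_n^*/\hat\sigma_n\le CN^{-\nu/d+\eta}. \tag{16}
$$

As $\eta$ is arbitrary, constant multiples of $\eta$ in the final exponents are harmless.

**Part 1.** By (4) and (7), $h_N^{\alpha\nu}n^{(1-\alpha)/2}\le CN^{-\nu/d+\eta}$. Hence $h_N^{\alpha\nu}\le CN^{-r+\eta}$.

**Part 2.** Follow a nested sequence of dyadic cubes containing $x^*$, starting from $\mathbb X$. Let $Q$ be the first that $Y_n$ does not fill, and let $t$ be its side. There is $y\in Q$ with $s_n(y)\ge ct^\nu$. We claim that

$$
m_n-f(x^*)\le Ct^\gamma,\qquad f_n(y)-m_n\le CR_nt^\gamma. \tag{17}
$$

If $Q=\mathbb X$, this follows from boundedness and (9). Otherwise the parent of $Q$ is filled, and all observations in it lie between $f(x^*)$ and $f(x^*)+Ct^\gamma$. This gives the first inequality. Lemma B.1, with $v=g_n$ and $a=f(x^*)-a_n$, gives

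$$
|f_n(y)-f(x^*)|\le Ct^\gamma+CR_nt^\nu.
$$

The second inequality follows because $R_n\ge\Delta_0/2$ and $\gamma\le\nu$.

By (7) and (17),

$$
\rho_n(y)/\hat\sigma_n\ge\mathsf E\bigl(ct^\nu T_n-C\sqrt n\,t^\gamma\bigr)_+\ge c\,t^{\alpha\nu-(\alpha-1)\gamma}\,n^{(1-\alpha)/2}.
$$

Thus (16) gives $t^{\alpha\nu-(\alpha-1)\gamma}\le CN^{-r+\eta}$. The result follows from (17) and $m_N\le m_n$.

**Part 3.** Here $R_n\asymp1$, and (10) gives $|f-f_n|\le Bs_n$ for a constant $B$. Let $x^*$ be a minimizer and $D=m_n-f(x^*)$. If $s_n(x^*)\le D/(2B)$, then $\rho_n(x^*)\ge D/2$ by (5). Otherwise, by (7),

$$
\rho_n(x^*)/\hat\sigma_n\ge s_n(x^*)\,\mathsf E(T_n-C\sqrt n)_+\ge cDn^{(1-\alpha)/2}.
$$

In both cases, (16) gives $m_N-\min f\le D\le CN^{-r+\eta}$. ∎

### C.5 Proof of Proposition 4.5

The lower bounds require a point of a plateau where the prediction error is small relative to the kriging standard deviation. The following lemma provides one for every design.

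**Lemma C.1.** *Fix a cube $Q_0\subset\mathbb X$. Let $Y$ have $n\ge1$ points, and let $v\in\mathcal H$ vanish on $Y$. There are $y\in Q_0$ and $t\in[cn^{-1/d},1]$ such that*

$$
\operatorname{dist}(y,Y)\ge ct,\qquad |v(y)|\le C\|v\|\,t^{\nu+d/2}.
$$

*Proof.* Call a dyadic subcube $Q$ of $Q_0$ *heavy* if $|v|_Q^2>\Lambda\|v\|^2\operatorname{vol}(Q)$. Maximal heavy cubes have disjoint interiors. For a large constant $\Lambda$, they cover at most a quarter of the volume of $Q_0$.

Choose a dyadic level with side comparable to $n^{-1/d}$, small enough that its cubes meeting $Y$ cover at most a quarter of $Q_0$. Some cube of this level misses $Y$ and is contained in no heavy cube. Among this cube and its ancestors, let $Q$ be the largest that $Y$ does not fill. Let $t$ be its side, and $y$ the center of an empty subcube of $Q$. Then $\operatorname{dist}(y,Y)\ge t/(2J)$.

If $Q=Q_0$, the bound on $v(y)$ follows from $|v(y)|\le\|v\|$. Otherwise the parent of $Q$ is filled and is not heavy, so the bound follows from Lemma B.1. ∎

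**A family of objectives.** Choose disjoint cubes $Q_0,Q_1\subset\mathbb X$ that miss the initial design. Choose $F_0,F_1\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$ and disjoint supports, both vanishing on $Q_0$ and at $X_2,\dots,X_{n_0}$. Require also that $F_0(X_1)=1$ and $F_1=1$ on $Q_1$.

For $0<D\le1$, run the algorithm on $f=F_0+DF_1$. Then $\Delta_0=1$ and $m_n=0$. Moreover, $\|f\|\le C$ and $R_n\asymp1$, uniformly in $D$.

Apply Lemma C.1 to the extension of $f-f_n$ used in (10). Since $f=m_n$ on $Q_0$, (8) gives

$$
\rho_n^*/\hat\sigma_n\ge\mathsf E\bigl(ct^\nu T_n-C\sqrt n\,t^{\nu+d/2}\bigr)_+
$$

for some $t\in[cn^{-1/d},1]$. Suppose that $X_{n+1}\in Q_1$, and put $s=s_n(X_{n+1})$. By (10), either $s\ge cD$ or $f_n(X_{n+1})\ge D/2$. In the second case, (1) implies

$$
\mathsf E\bigl(sT_n-c\sqrt n\,D\bigr)_+\ge\omega\,\mathsf E\bigl(ct^\nu T_n-C\sqrt n\,t^{\nu+d/2}\bigr)_+. \tag{18}
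$$

**Generalized normal errors.** Take $D=1$ and put $\ell_n=\lambda_n/\sqrt n$, which is bounded. By (6) and $s\le1$, inequality (18) gives

$$
\tfrac12\bigl(c/(\ell_ns)\bigr)^{\beta_n}\le C\log n+(2+C/\ell_n)^{\beta_n}.
$$

In both cases of the alternative, therefore,

$$
s^{-\beta_n}\le C\bigl(1+\ell_n^{\beta_n}\log n\bigr). \tag{19}
$$

**Polynomial tails.** By (7), the left side of (18) is at most $Cs^\alpha(\sqrt n\,D)^{1-\alpha}$. Since $nt^d\ge c$, the right side is at least

$$
c\,t^\nu(nt^d)^{(1-\alpha)/2}=c\,n^{(1-\alpha)/2}\,t^{dr}.
$$

Also $t^{dr}\ge cn^{-r_+}$, where $r_+=\max(r,0)$. If $n<N$ and $D\ge N^{-r_+}$, both cases of the alternative give

$$
s\ge c\bigl(D^{\alpha-1}N^{-r_+}\bigr)^{1/\alpha}. \tag{20}
$$

**Part 1.** Take $D=1$. By (19) or (20), every point selected in $Q_1$ has $s\ge c$. Lemma B.2 shows that there are finitely many such points. Hence some ball in $Q_1$, with center $y$ and radius $\delta$, is never visited.

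Replace $f$ by $f-2\varphi((\cdot-y)/\delta)$. All observations are unchanged, so the deterministic algorithm produces the same sequence. The new minimum is $-1$, while $m_n=0$.

**Part 2.** Take $D=1$. By (19), each of the first $N$ points that lies in $Q_1$ was selected with $s\ge c(\log N)^{-1/\beta_0}$. By Lemma B.2, there are at most $C(\log N)^{d/(\beta_0\nu)}$ of them. They leave an empty ball in $Q_1$ of radius $c(\log N)^{-1/(\beta_0\nu)}$.

**Part 3.** Let $N^{-r}\le D\le1$ and $h=(D^{\alpha-1}N^{-r})^{1/(\alpha\nu)}$. By (20) and Lemma B.2, at most $Ch^{-d}$ of the first $N$ points lie in $Q_1$. They leave an empty ball in $Q_1$, with some center $y$ and radius $\delta=ch$. The choice $D=1$ proves the bound on $h_N$.

For the regret, choose $D=N^{-r_\gamma}$. This is admissible because $r_\gamma\le r$, and it gives $D=h^\gamma$. The function

$$
\tilde f=f-2D\,\varphi((\cdot-y)/\delta)
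$$

produces the same first $N$ observations as $f$ and has minimum $-D$ at $y$. Its regret at time $N$ is therefore $N^{-r_\gamma}$, and $\sup|\tilde f|\le1$.

The difference $\tilde f-\tilde f(y)$ vanishes within distance $\delta/2$ of $y$. It is at most $2h^\gamma$ outside the support of $F_0$. On that support, which is at a fixed positive distance from $Q_1$, it is at most $2$. Thus $\tilde f(x)-\tilde f(y)\le L|x-y|^\gamma$, with $L$ independent of $N$.

Finally, for $\gamma=\nu$ we have $r_\gamma=r$ and $\|\tilde f\|\le C+CD\delta^{-\nu}\le C$. This proves the RKHS lower bound. ∎
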